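\documentclass[11pt, a4paper, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{observation*}{Observation}
\newtheorem*{remark*}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\let\phi\varphi
\let\leq\leqslant
\let\geq\geqslant

\begin{document}
\title[A short proof of a death criterion for neural nets]
{A short proof of the death criterion for a continuous time model of neural nets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We give a short proof of Coregliano's theorem on the death of a finite stochastic
  neural net with non-negative influences. Under his hypotheses on the initial
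  potentials, firing rates and decays, the net dies almost surely if the neurons that
  are certain to fire once excited induce an acyclic digraph, and otherwise it almost
  surely fires infinitely often. In the acyclic case, the proof also bounds the
  number of discharges by a geometric tail that does not depend on the initial
  potentials.
\end{abstract}

\maketitle

\section{Introduction}
Starting from the neural nets of Galves and~L\"ocherbach~\cite{GL},
Coregliano~\cite{C} defined a model in continuous time in which each neuron has its
own firing rate and its own potential decay. His main
result~\cite[Theorem~4.3]{C} concerns finite nets with non-negative influences,
positive initial potentials, rates that vanish exactly at zero, and decays that drive
either all positive potentials to zero or none. Such a net dies almost surely if the
neurons that are certain to fire once excited induce an acyclic digraph, and it dies
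with probability zero otherwise.

Most of the work lies in the acyclic case. The proof in~\cite{C} shows by one
induction that a surviving net returns infinitely often to a state where all
potentials are low, shows by a second induction that infinitely many returns are
followed by a long run of discharges inside the acyclic digraph, and then excludes
such runs. Returns to a bounded set, obtained from a Lyapunov function, also underlie
the extinction theorems of Duarte and~Ost~\cite{DO} and of Robert
and~Touboul~\cite{RT} for related models with exponential leakage and a common rate
function. For linear rates, Altamirano, Cortez, Jonckheere and~Leskel\"a~\cite{ACJL}
use a submartingale.

The point of this note is that there is no need to wait for low potentials. We
exhibit one event of positive probability, depending only on a block of the
independent variables that drive the net, which kills the net \emph{from every
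state}. This removes both inductions, and with them all conditioning on the past. It
leaves a deterministic count and a sequence of independent trials.

Events of the driving sequence that erase the past are familiar from Borovkov's
method of renovating events (see~\cite{BF}). The count is the classical bound for
ordered colourings of a path (see~\cite{KMS}), and we prove it where it is used. The
topological ordering and the bound on the growth of a potential after a discharge
already appear in~\cite{C}, and our treatment of the cyclic case is a condensed form
of the one given there. The proofs do not rely on any result of these papers.

Section~\ref{sec:model} describes the model and the idea in words.
Section~\ref{sec:formal} contains the definitions, the theorem and its complete
proof.

\section{Continuous time model}\label{sec:model}
In this section we explain the argument informally.

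\subsection{The model}
Each neuron~$i$ carries a non-negative potential. Left alone for a time~$t$, a
potential~$u$ decays to~$V_i(u,t)$, and at potential~$u$ the neuron fires at
rate~$\phi_i(u)$. A discharge of~$i$ resets its own potential to zero and
adds~$W_{i\to j}$ to the potential of each other neuron~$j$.

The net is run one discharge at a time. At every step each neuron draws a fresh
exponential threshold, and the first neuron whose accumulated rate passes its
threshold fires. If no threshold is ever passed, the net dies. Write~$H_i(u)$ for the
total rate that~$i$ accumulates when left alone forever from potential~$u$. The
neurons split into the set~$S$ of those for which~$H_i$ is always finite and the
set~$R$ of the others.

\subsection{Blocks of high thresholds}
No fixed threshold need silence a neuron of~$S$, since~$H_i$ may be unbounded. For
instance, $\phi_i(u)=u$ and~$V_i(u,t)=ue^{-t}$ give~$H_i(u)=u$. This is the reason for
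seeking low potentials.

Instead, we allow each neuron of~$S$ to fire once. Over a block of~$M$ steps, a
neuron that has fired has a potential bounded by a constant, however large it was
before. So if the thresholds of~$S$ are high throughout the block, no neuron of~$S$
fires twice in it. A neuron of~$R$, in turn, needs a new stimulus between any two of
its discharges. If there is no cycle of positive influences in~$R$, these two facts
bound the number of discharges in the block independently of~$M$. For~$M$ above that
bound, the net cannot outlive the block.

\section{Formalization}\label{sec:formal}
We recall the model of~\cite[Section~4]{C}, writing~$\NN=\{0,1,\ldots\}$
and~$\RR_+=[0,+\infty)$. Fix a finite non-empty set~$I$ of neurons, influences
$W_{i\to j}\in\RR$ and initial potentials~$a(i)\in\RR_+$. For each~$i\in I$, fix
functions~$V_i\colon\RR_+\times\RR_+\to\RR_+$ and~$\phi_i\colon\RR_+\to\RR_+$ with the
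following properties.
\begin{enumerate}[1.]
\item $V_i(u,0)=u$ and~$V_i(u,t+s)=V_i(V_i(u,t),s)$ for all~$u,t,s\in\RR_+$;
\item $V_i(u,t)$ is non-decreasing in~$u$ and non-increasing in~$t$;
\item $\phi_i$ is non-decreasing and~$\phi_i\circ V_i$ is Borel measurable.
\end{enumerate}
Put
\begin{align*}
  \Lambda_i(u,t) & = \int_0^t\phi_i(V_i(u,s))\,ds, &
  H_i(u) & = \Lambda_i(u,+\infty).
\end{align*}
The function~$H_i$ is non-decreasing. Since~$V_i(u,s)\leq u$, the integrand is at
most~$\phi_i(u)$, so~$\Lambda_i(u,\cdot)$ is finite and continuous on~$\RR_+$,
and~$H_i(0)=0$ whenever~$\phi_i(0)=0$.

Let~$(E_{i,n})_{i\in I,n\in\NN}$ be independent exponential variables of mean~$1$,
with values in~$(0,+\infty)$. Starting from~$U_0=a$, step~$n\in\NN$ goes as follows.
\begin{enumerate}[i.]
\item Compute the wait times, which are all positive:
  \begin{align*}
    T_n(i) & = \sup\{t\in\RR_+ : \Lambda_i(U_n(i),t)\leq E_{i,n}\}, &
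    T_n & = \min_{i\in I}T_n(i).
  \end{align*}
\item If~$T_n=+\infty$, set~$n_0=n$ and stop. Otherwise the neurons
  of~$F_n=\{i\in I : T_n(i)=T_n\}$ \emph{fire} at step~$n$.
\item Set~$U_{n+1}(i)=0$ for~$i\in F_n$, and for~$i\notin F_n$ set
  \begin{align}\label{eq:update}
    U_{n+1}(i) & = \max\Bigl\{\lim_{t\to T_n^-}V_i(U_n(i),t)
    + \sum_{j\in F_n}W_{j\to i},\;0\Bigr\}.
  \end{align}
\end{enumerate}
If the procedure never stops, set~$n_0=+\infty$. The net \emph{dies}
when~$n_0<+\infty$.

\begin{remark*}
  The construction in~\cite{C} is written in terms of the uniform
  variables~$Z_{i,n}=1-e^{-E_{i,n}}$. The definition of~$n_0$ printed there
  has~``$<+\infty$'' in place of~``$=+\infty$''; the one above is the one used in its
  proofs. We do not need to assume that~$\sum_n T_n$ diverges.
\end{remark*}

\begin{observation*}
  The limit in~\eqref{eq:update} lies between~$V_i(U_n(i),T_n)$ and~$U_n(i)$, and the
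  definition of the wait times gives
  \begin{align}\label{eq:finite}
    T_n(i)<+\infty \quad\Longleftrightarrow\quad E_{i,n}<H_i(U_n(i)).
  \end{align}

  Moreover, almost surely no two neurons fire at the same step. Indeed, if~$i\neq j$
  both fire at step~$n$, then~$E_{i,n}=\Lambda_i(U_n(i),T_n(j))$ by continuity. The
  right-hand side (taken to be~$0$ if~$n>n_0$) is determined by the thresholds other
  than~$E_{i,n}$, and the law of~$E_{i,n}$ has no atoms, so this equality has
  probability zero.
\end{observation*}

Define
\begin{align*}
  S & = \{i\in I : H_i(u)<+\infty\text{ for all }u\in\RR_+\}, & R & = I\setminus S,
\end{align*}
and let~$D[R]$ be the digraph on~$R$ with an arc from~$i$ to~$j$ whenever~$i\neq j$
and~$W_{i\to j}>0$.

The first lemma settles the acyclic case.

\begin{lemma}\label{lem:block}
  Suppose that~$D[R]$ is acyclic and that~$\phi_i(0)=0$ for every~$i\in R$. Put
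  \begin{align*}
    M & = 2^{|I|}, & w & = \sum_{i,j\in I}|W_{i\to j}|, &
    p & = \exp\Bigl(-M\sum_{i\in S}H_i(Mw)\Bigr)>0.
  \end{align*}
  Then~$\PP(n_0\geq kM)\leq(1-p)^k$ for every integer~$k\geq 1$. In particular, the
  net dies almost surely.
\end{lemma}

\begin{proof}
  Cut~$\NN$ into consecutive blocks of~$M$ steps, and call a block~$B$ \emph{good} if
  \begin{align*}
    E_{i,n}\geq H_i(Mw)\qquad\text{for all }i\in S\text{ and }n\in B.
  \end{align*}
  The blocks are good independently, each with probability~$p$. It therefore suffices
  to show that a good block~$B$ cannot have a discharge at each of its steps, for
  then~$n_0\geq kM$ implies that none of the first~$k$ blocks is good.

  Number the neurons~$1,\ldots,|I|$, listing first~$S$ and then~$R$ in a topological
  order of~$D[R]$. Thus, if~$i\in R$, $j\neq i$ and~$W_{j\to i}>0$, then~$j<i$.
  Let~$c_i$ be the number of steps of~$B$ at which~$i$ fires. We claim that
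  \begin{align}\label{eq:count}
    c_i\leq 1+\sum_{j<i}c_j\qquad\text{for every }i.
  \end{align}

  Let~$i\in S$. A discharge resets its potential to~$0$, and each step raises it by
  at most~$w$. So at every step~$n\in B$ after its first discharge in~$B$ we
  have~$H_i(U_n(i))\leq H_i(Mw)\leq E_{i,n}$, and~$i$ does not fire,
  by~\eqref{eq:finite}. Hence~$c_i\leq 1$.

  Let~$i\in R$. A discharge resets its potential to~$0$, from which it cannot fire,
  by~\eqref{eq:finite} and~$H_i(0)=0$. So strictly between any two successive
  discharges of~$i$, some~$j\neq i$ with~$W_{j\to i}>0$ fires. Every such~$j$ is
  smaller than~$i$, which proves~\eqref{eq:count}.

  From~\eqref{eq:count} we get in turn~$c_1\leq1$, $c_2\leq2$, and in
  general~$c_i\leq 2^{i-1}$. Therefore~$\sum_i c_i\leq 2^{|I|}-1<M$, as required.
\end{proof}

For the cyclic case we follow~\cite{C}, beginning with the fact that any positive
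potential makes a neuron of~$R$ certain to fire. Say that~$V_i$ has a \emph{single
regime} if~$\lim_{t\to+\infty}V_i(u,t)=0$ holds either for all~$u>0$ or for no~$u>0$.

\begin{lemma}\label{lem:R}
  Suppose that~$i\in R$, that~$V_i$ has a single regime and that~$\phi_i$ vanishes
  exactly at~$0$. Then~$H_i(u)=+\infty$ and~$V_i(u,t)>0$ for all~$u>0$
  and~$t\in\RR_+$.
\end{lemma}

\begin{proof}
  Suppose that~$u>0$ and~$H_i(u)<+\infty$. The integrand of~$H_i(u)$ is at
  least~$\phi_i(\ell)$, where~$\ell=\lim_{t\to+\infty}V_i(u,t)$, so~$\ell=0$. As the
  regime is single, every~$v\in\RR_+$ admits a time~$t$ with~$V_i(v,t)\leq u$, and
  property~1 gives
  \begin{align*}
    H_i(v) = \Lambda_i(v,t)+H_i(V_i(v,t)) \leq t\phi_i(v)+H_i(u) < +\infty.
  \end{align*}
  This contradicts~$i\in R$, so~$H_i(u)=+\infty$. The second assertion follows,
  since~$V_i(u,t)=0$ would give~$H_i(u)=\Lambda_i(u,t)<+\infty$.
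\end{proof}

We can now prove Coregliano's theorem.

\begin{theorem}[{\cite[Theorem~4.3]{C}}]\label{thm:main}
  Suppose that all influences are non-negative and that, for every~$i\in I$, the
  initial potential~$a(i)$ is positive, $\phi_i$ vanishes exactly at~$0$, and~$V_i$
  has a single regime. Then
  \begin{align*}
    \PP(n_0<+\infty) =
    \begin{cases}
      1, & \text{if $D[R]$ is acyclic;}\\
      0, & \text{otherwise.}
    \end{cases}
  \end{align*}
\end{theorem}

\begin{proof}
  The acyclic case is Lemma~\ref{lem:block}. Suppose that~$D[R]$ contains a directed
  cycle~$C$, and work on the almost sure event that no two neurons fire at the same
  step. We show by induction that every step~$n$ is reached with~$U_n(i)>0$ for
  some~$i\in C$. This holds for~$n=0$ by hypothesis.

  Given such~$n$ and~$i$, Lemma~\ref{lem:R} and~\eqref{eq:finite}
  give~$T_n\leq T_n(i)<+\infty$, so step~$n+1$ is reached. If~$i$ does not fire at
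  step~$n$, then~$U_{n+1}(i)\geq V_i(U_n(i),T_n)>0$, again by Lemma~\ref{lem:R}.
  If~$i$ fires, then its successor~$j$ on~$C$ does not,
  and~$U_{n+1}(j)\geq W_{i\to j}>0$. This completes the induction, and
  so~$n_0=+\infty$.
\end{proof}

\begin{observation*}
  The hypothesis on decays in~\cite{C} asks that a potential~$u$ tend to zero
  precisely when~$u=0$ or all larger potentials tend to zero. Since~$V_i(0,t)=0$
  and~$V_i$ is monotone in~$u$, this is the same as having a single regime. The
  hypotheses of Theorem~\ref{thm:main} are thus exactly the original ones.

  Lemma~\ref{lem:block} gives more than the theorem asks for. It allows influences of
  either sign and decays with several regimes, and its constants do not involve the
  initial potentials. In particular, if~$D[R]$ is acyclic and~$\phi_i(0)=0$ for
  all~$i\in R$, summing the tail bound gives~$\EE[n_0]\leq M/p$ for every
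  initial state.
\end{observation*}

\end{document}
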